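# Nearly tight bounds on the number of lines for approximate 2-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sabharwal and Sen [Comput. Geom. 32 (2005) 159–172] approach $(1+\varepsilon)$-approximate 2-means clustering in $\mathbb R^d$ through one-dimensional problems along $O((d/\varepsilon)^d)$ directions chosen independently of the input. We ask how many such directions are needed so that, for every finite multiset, a hyperplane normal to one of them gives a $(1+\varepsilon)$-approximate clustering. For all $d\ge2$ and $0<\varepsilon\le1$, we determine this number up to a factor polylogarithmic in the number itself. In fixed dimension it is $\Theta(\varepsilon^{-(d-1)})$. When $\varepsilon\to0$ and $\varepsilon^2d\to\infty$, it is $d\exp((2\kappa^2+o(1))/\varepsilon^2)$, where $\kappa=0.1699\ldots$ is an explicit Gaussian constant.

If constant success probability is enough, the factor $d$ disappears, but the exponents stay the same. This holds even when the directions may depend on the centroid and on a uniform sample of $o(n)$ of the $n$ points. We also determine the worst-case relative error of any set of directions to within a factor of 7.

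## 1. Introduction

The two clusters of an optimal 2-means clustering can be separated by a hyperplane. Once its normal is known, the remaining problem is one-dimensional. A natural method is therefore to try every direction in a list, at a cost proportional to the length of the list. We study how short the list can be, starting with the definitions.

Point sets are finite multisets in $\mathbb R^d$, where $d\ge 2$. We write $\Delta(S,y)=\sum_{x\in S}\|x-y\|^2$, and $\Delta(S)$ for its minimum over $y$, which is attained at the centroid. We set $\Delta(\emptyset)=0$. A partition $(S,T)$ of $P$ costs $\Delta(S)+\Delta(T)$, and $\Delta_O(P)$ is the least such cost.

**Definition 1.1** (*good direction*). A *direction* is a unit vector $u$. A *cut* with normal $u$ divides $P$ into the points with $u\cdot x\le\tau$ and those with $u\cdot x>\tau$, for some $\tau$. Let $\Delta_u(P)=\Delta_{-u}(P)$ be the least cost of such a cut. The direction is *$\varepsilon$-good* for $P$ if
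$$\Delta_u(P)\le(1+\varepsilon)\Delta_O(P).$$

**Definition 1.2** (*universal set*). A set of directions is *$\varepsilon$-universal* if it contains an $\varepsilon$-good direction for every $P$. Its least possible size is denoted by $N(d,\varepsilon)$.

**Definition 1.3** (*sampling rule*). Fix $d$ and $\varepsilon$. A *sampling rule with $N$ lines* is a randomized procedure that receives $n=|P|$, the centroid of $P$, and $m(n)=o(n)$ independent uniform draws from $P$. It outputs at most $N$ directions, where $N$ does not depend on $n$. It *succeeds* if one of them is $\varepsilon$-good. Let $N_s(d,\varepsilon)$ be the least $N$ for which some rule succeeds with probability at least $1/2$ on every $P$.

The linear time algorithm of Sabharwal and Sen [13] draws a fixed pencil of lines through each of several sampled centers, and looks for a second center on each line. Two centers on a line of direction $u$ cost at least $\Delta_u(P)$. Lower bounds on $N$ and $N_s$ therefore apply to that scheme wherever its lines are placed and however the problem on a line is solved.

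Upper bounds do require each side of a cut to be charged to its own centroid. Otherwise a two-point input would force us to guess a direction exactly.

### 1.1. Our results

In Section 2.1 we define a number $R=R(d,\varepsilon)$ by a one-variable equation. With $L=1+\ln R$, we prove for all $d\ge2$ and $0<\varepsilon\le1$ that
$$R/2\le N_s(d,\varepsilon)\le O(RL^{3/2}),\qquad \Omega(dR/L^2)\le N(d,\varepsilon)\le O(dRL^{9/2}).$$
Implied constants are absolute unless the dimension is said to be fixed.

Let $Q(z)$ be the probability that a standard normal variable exceeds $z$, and let
$$\kappa=\max_{z>0}zQ(z)=0.1699\ldots.$$
As $d\to\infty$ and $\varepsilon\to0$, at any relative rate,
$$\ln R\sim\frac d2\ln\Big(1+\frac{4\kappa^2}{\varepsilon^2d}\Big).$$
In fixed dimension both numbers are $\Theta(\varepsilon^{-(d-1)})$. So the angular resolution $\Theta(\varepsilon)$ used in [13] is necessary there. In high dimension it is far from necessary: the best cut along $e^{O(1/\varepsilon^2)}$ uniformly random directions is a $(1+\varepsilon)$-approximation with constant probability. When $\varepsilon\to0$ and $\varepsilon^2d\to\infty$, the optimal exponent is $(0.0577\ldots+o(1))/\varepsilon^2$.

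Our second result concerns an arbitrary set $U$ of directions. We express its worst-case relative error, up to a factor of 7, by a quadratic parameter of $U$ (Theorem 4.7). For example, cuts that involve at most $s\le d/2$ coordinates have worst-case ratio $1+\Theta(1/\sqrt s)$.

Three kinds of earlier results are close to ours.

- Matoušek's lemma on near pairs [11] shows that an angular error $\theta$ costs a factor $1+O(\theta)$. It underlies the covering in [13], whose size is stated there as $O((d/\varepsilon)^d)$ and is $O(\varepsilon^{-(d-1)})$ in fixed dimension.
- Cohen et al. [3] show that a random map to $O(1/\varepsilon^2)$ dimensions approximately preserves the costs of all 2-partitions. Pulling back a covering of the image gives $N_s\le\exp(O(\varepsilon^{-2}\log(2/\varepsilon)))$. We remove the logarithm and find the optimal constant.
- The $d$ coordinate directions are studied in explainable clustering. Dasgupta et al. [4] proved that their ratio is at most 4 and at least $3-o(1)$ as $d\to\infty$. Esfandiari et al. [5] lowered the upper bound to 3.

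We know of no earlier lower bound for arbitrary sets of directions. Our examples share with that of [4] the idea of two groups that every permitted cut separates imperfectly. Our upper bounds follow [5] in bounding the expected cost of each point under a random cut.

The lower bounds need no complexity assumption, but they concern the number of directions and do not bound the running time of all algorithms. For $k=2$, the $k$-means algorithm of Feldman et al. [6], which makes more use of its input, has a dependence of only $2^{\tilde O(1/\varepsilon)}$ on $\varepsilon$.

## 2. Preliminaries

This section defines $R$ and collects the tools used later.

### 2.1. The critical slope

The *slope* of a direction $u$ relative to a direction $v$ is $\tan\alpha$, where $\alpha\in[0,\pi/2]$ is the angle between their lines. For $t=\tan\varphi$ with $0\le\varphi<\pi/2$, put
$$\psi(t)=\frac{2\sin\varphi}{1-\sin\varphi}=2t\big(t+\sqrt{1+t^2}\big).$$
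This is the relative increase in cost when a unit vector $x$ with $x\cdot v=\sin\varphi$ is charged to $-v$ instead of $v$. The function $\psi(t)/t$ increases, $\psi(t)/t^2$ decreases, and
$$2t\le\psi(t)\le2t+4t^2.\tag{1}$$

Let $D=\max(d-1,3)$, and let $\xi$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^D$. Its density is proportional to $(1-s^2)^{(D-3)/2}$ on $[-1,1]$. Put
$$F(s)=\Pr[\xi>s],\qquad \Lambda(x)=\max_{0\le s\le1}\psi(xs)F(s),\qquad r(x)=(1+x^{-2})^{(d-1)/2}.$$
The function $\Lambda$ is continuous and increases strictly from $0$ to $\infty$. Also $\Lambda(\lambda x)\le\lambda\Lambda(x)$ for $0<\lambda\le1$.

**Definition 2.1.** For $0<\varepsilon\le1$, the *critical slope* $q$ is the solution of $\Lambda(q)=\varepsilon$. We put $R=r(q)$ and $L=1+\ln R$.

The first lemma estimates these quantities.

**Lemma 2.1.** *We have $q=\Theta(\varepsilon\sqrt d)$, $\ln R=O(\varepsilon^{-2})$ and $\min(1,q)=O(\varepsilon\sqrt L)$. As $d\to\infty$ and $\varepsilon\to0$, we have $q\sim\varepsilon\sqrt d/(2\kappa)$.*

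**Proof.** Let $\kappa_D=\max_{z>0}z\Pr[\sqrt D\,\xi>z]$. The distribution function of $\sqrt D\,\xi$ converges uniformly to the standard normal one. Also $z\Pr[\sqrt D\,\xi>z]\le1/(2z)$, by symmetry and Chebyshev's inequality. Hence $\kappa_D\to\kappa$. Every $\kappa_D$ is positive, so $\kappa_D=\Theta(1)$.

Put $y=q/\sqrt D$. By (1) and $s^2F(s)\le1/(2D)$,
$$2\kappa_Dy\le\varepsilon\le2\kappa_Dy+2y^2.$$
This gives both estimates of $q$. The other two claims follow from $q=\Theta(\varepsilon\sqrt d)$ and
$$\tfrac{(d-1)\ln2}{2}\min(1,q^{-2})\le\ln R\le\tfrac{d-1}{2}q^{-2}.\qquad\square$$

Let $\mu(x)$ be the probability that a uniform direction has slope at most $x$ relative to a fixed one. We need the following form of the usual estimate for spherical caps.

**Lemma 2.2.** *For $x>0$,*
$$\frac1{r(x)\sqrt{\pi(1+\ln r(x))}}\le\mu(x)\le\frac1{r(x)}.$$

**Proof.** Put $a=(d-1)/2$ and $y=x^2/(1+x^2)$, so that $y^a=1/r(x)$. The squared sine of the angle has the Beta$(a,1/2)$ distribution. Therefore $\mu(x)=y^aI(y)$, where
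$$I(y)=\frac1{\mathrm B(a,1/2)}\int_0^1s^{a-1}(1-ys)^{-1/2}\,ds\le I(1)=1.$$
Jensen's inequality for the density $as^{a-1}$ gives
$$I(y)\ge\frac1{a\mathrm B(a,1/2)}\sqrt{\frac{a+1}{1+a(1-y)}}.$$
By log-convexity of $\Gamma$, we have $a\mathrm B(a,1/2)=\sqrt\pi\,\Gamma(a+1)/\Gamma(a+1/2)\le\sqrt{\pi(a+1/2)}$. Finally, $a(1-y)\le\ln r(x)$. $\square$

### 2.2. Sampling and Gaussian estimates

The next lemma is due to Li, Long and Srinivasan [10]. We use the formulation in [8, Theorem 2.11].

**Lemma 2.3** [8,10]. *There is an absolute constant $C$ with the following property. Consider a probability measure and a family of ranges of VC-dimension at most $h\ge1$. Let $0<\sigma\le1/2$ and $0<\eta<1$. Take at least $Ch\ln(1/\sigma)/(\eta^2\sigma)$ independent samples. With probability at least $3/4$, every range, of measure $m$ say, contains a fraction of the samples within $\eta\max(m,\sigma)$ of $m$.*

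We apply it only to halfspaces and to intersections of two halfspaces in $\mathbb R^d$. These have VC-dimension $O(d)$ [2].

**Lemma 2.4.** *Let $g$ be a standard Gaussian vector in $\mathbb R^d$.*

(a) (Šidák [14]) *For unit vectors $u_1,\dots,u_N$ and $b>0$, the probability that $|u_i\cdot g|\le b$ for all $i$ is at least $(1-2Q(b))^N$.*

(b) ([9, Lemma 1]) *For $0<\eta<1$, we have $\Pr[\|g\|^2\le(1-\eta)d]\le e^{-\eta^2d/4}$.*

## 3. The constructions

The example for the lower bound works as follows. We put many points at $v$ and at $-v$, which pins the two centroids of any reasonable cut. We then add two light clouds, one on each side of the hyperplane $v^\perp$ and spread out parallel to it. Along a direction of large slope relative to $v$, the projections of the clouds overlap. Every threshold then sends a fixed fraction of them to the wrong center.

The last two steps of Fig. 1 hide $v$ from a sampling rule. They move the centroid and almost all the points to the origin.

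> **Construction HardSet**
>
> *Inputs:* a direction $v$; a random vector $W\in v^\perp$ with $\mathbb E\|W\|^2\le1$; a number $t>0$; integers $M,B,J,n$.
>
> 1. Put $\varphi=\arctan t$. Let $S$ consist of $M$ independent copies of $X=v\sin\varphi+W\cos\varphi$.
> 2. Let $P_1$ consist of $S$, $-S$, and $B$ copies each of $v$ and $-v$.
> 3. Translate $P_1$ by $v$ and add $J$ copies of $-(|P_1|/J)v$. Call the result $P_0$.
> 4. Add $n-|P_0|$ copies of the origin and return the resulting set $P$.

*Fig. 1. The lower bound example.*

The matching upper bound comes from the procedure in Fig. 2. Each sweep maintains the sums of the points and of their squared norms on both sides, in the manner of [13, Observation 4.2]. It takes $O(n(d+\log n))$ arithmetic operations per direction.

> **Algorithm RandomLines**
>
> *Inputs:* a point set $P$; an integer $N$.
>
> 1. Draw $N$ independent uniform directions.
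> 2. For each direction $u$, sort $P$ by $u\cdot x$ and find the cheapest cut with normal $u$ by a sweep.
> 3. Return the cheapest cut found.

*Fig. 2. Clustering along random lines.*

The two bounds meet at the critical slope. For any $q'>q$, one example defeats all directions of slope at least $q'$. A rotationally symmetric random direction of slope at most $q$, relative to the line of the optimal centers, has expected relative error at most $\varepsilon$ on every input.

**Remark 3.1.** Sabharwal and Sen [13, Remark 3.1] consider using only the line from a sampled center to the centroid of $P$, and note that it gives no useful guarantee. Any such choice of directions is a sampling rule. Lemma 4.2 shows that every rule of this kind needs $R/2$ lines. Up to a factor $O(L^{3/2})$, this is as many as are needed with no knowledge of the input.

## 4. Proof of correctness

### 4.1. Lower bounds

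Given $v,W,t$ as in Fig. 1 and $0<p\le1/2$, call a direction $u$ *blind* in either of two cases:

- $u\cdot v=0$;
- $u\cdot W$ has an even density that is non-increasing on $[0,\infty)$, and $\Pr[u\cdot W>t|u\cdot v|]\ge p$.

The next lemma says that a single point set defeats all blind directions.

**Lemma 4.1.** *Let $0<\varepsilon<p\,\psi(t)$. One can fix $M,B,J$ and the outcome of step 1 of* HardSet *so that, for every $n\ge|P_0|$, the set $P$ has centroid $0$ and no blind direction is $\varepsilon$-good for it.*

**Proof.** Put $a=2-2\sin\varphi$. Then $\mathbb E\|X-v\|^2\le a$ and $\psi(t)=4\sin\varphi/a$. Choose $\delta>0$ with
$$4(p-\delta)\sin\varphi>\varepsilon(a+\delta).\tag{2}$$
By the law of large numbers and Lemma 2.3, for large $M$ we can fix $S$ with two properties. First, $\Delta(S,v)\le M(a+\delta)$. Second, the fraction of $S$ in any open or closed halfspace $H$ is within $\delta$ of $\Pr[X\in H]$. Put
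$$A=2\Delta(S,v),\qquad A_1=A+8M(p-\delta)\sin\varphi.$$
Thus $A$ is the cost of $P_1$ with centers $\pm v$. By (2) we can choose $A'$ with $A<A'<A_1/(1+\varepsilon)$.

Consider a cut of $P_1$ with a blind normal $u$. If $v$ and $-v$ lie on the same side, the cut costs at least $2B$.

Otherwise $u\cdot v\ne0$. Let $H$ be the side containing $-v$, let $f$ be the density of $u\cdot W$, and put $h=t|u\cdot v|$. The variables $u\cdot X/\cos\varphi$ and $-u\cdot X/\cos\varphi$ have densities $f(y-h)$ and $f(y+h)$, in some order. Membership of $x$ in $H$ depends only on $u\cdot x$. Hence
$$\Pr[X\in H]+\Pr[-X\notin H]\ge\int\min\{f(y-h),f(y+h)\}\,dy=2\int_h^\infty f(y)\,dy\ge2p.$$
So at least $2M(p-\delta)$ points of $S\cup(-S)$ are separated from the nearer of $\pm v$. Charging such a point to the other center adds exactly $4\sin\varphi$. With centers $\pm v$, the cut therefore costs at least $A_1$.

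To pass to the centroids, we use the identity
$$\Delta(T,y)-\Delta(T)=\frac1{|T|}\Big\|\sum_{x\in T}(x-y)\Big\|^2.$$
On each side $|T|\ge B$, and the copies of the center contribute nothing to the sum. The total saving is thus at most $2K^2/B$, where $K=2\sum_{x\in S}(\|x\|+1)$ depends neither on $B$ nor on the cut. Choose $B$ so that
$$\min\{2B,\ A_1-2K^2/B\}>(1+\varepsilon)A'.$$
Translating the set and adding points cannot decrease $\Delta_u$. Hence $\Delta_u(P)>(1+\varepsilon)A'$ for every blind $u$.

The translated points of $P_1$ sum to $|P_1|v$, so $P$ has centroid $0$. The centers $0$ and $2v$ give $\Delta_O(P)\le A+|P_1|^2/J$. This is at most $A'$ for large $J$. $\square$

We now take $W$ to be spherically symmetric.

**Lemma 4.2.** *Let $0<\varepsilon\le1$.*

(a) *For every direction $v$, a finite $\varepsilon$-universal set contains a direction of slope at most $q$ relative to $v$.*

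(b) *If a sampling rule with $N$ lines succeeds with probability at least $\beta$ on every input, then $N\ge\beta R$.*

**Proof.** Fix $q'>q$. Since $\Lambda(q')>\varepsilon$, some $s\in(0,1)$ has $\psi(q's)F(s)>\varepsilon$. Put $t=q's$ and $p=F(s)$. Identify $v^\perp$ with $\mathbb R^{d-1}$, and let $W$ consist of the first $d-1$ coordinates of a uniform unit vector in $\mathbb R^D$.

If $u$ has finite slope $\tan\alpha\ge q'$, then $u\cdot W$ is distributed as $\xi\sin\alpha$. Its density is even and non-increasing on $[0,\infty)$ because $D\ge3$. Moreover,
$$\Pr[u\cdot W>t\cos\alpha]=F(t/\tan\alpha)\ge p.$$
All directions of slope at least $q'$ are therefore blind, and Lemma 4.1 gives a set $P$ for which none is good. Letting $q'$ decrease to $q$ proves (a).

For (b), apply a uniformly random orthogonal map to $P$. The centroid is still $0$. With probability at least $1-m(n)|P_0|/n$, every draw is one of the copies added in step 4. Conditional on this event, the output of the rule is independent of the map. By Lemma 2.2, each output direction is then good with probability at most $\mu(q')\le1/r(q')$. Consequently
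$$\beta\le N/r(q')+m(n)|P_0|/n.$$
Let $n\to\infty$, and then let $q'$ decrease to $q$. $\square$

For universal sets we gain a further factor of about $d$. The use of Šidák's inequality to show that a few slabs cannot enclose a small body follows Gluskin [7]; see also Ball and Pajor [1].

**Lemma 4.3.** *For $0<\varepsilon\le1$, we have $N(d,\varepsilon)=\Omega(dR/L^2)$.*

**Proof.** Let $U$ be an $\varepsilon$-universal set of finite size $N$. Lemma 4.2(b) gives $N\ge R$, which suffices if $d\le16L^2$. Assume $d>16L^2$, and put $G^2=d/(1+q^2)$. Then $G=\Omega(1)$ by Lemma 2.1, and
$$\ln R=-\tfrac{d-1}2\ln(1-G^2/d)\ge G^2/4.$$
Thus $G^2\le4L$ and $G^2/d\le1/4$. Using $-\ln(1-x)\le x+x^2$ on $[0,1/4]$, we get
$$\ln R\le G^2/2+G^4/(2d)\le G^2/2+1/2.$$

Put $\eta=1/(2L)$ and $b=G\sqrt{1-\eta}$. Then $b=\Omega(1)$ and $b^2/2\ge\ln R-3/2$. By Lemma 4.2(a), every vector $g$ satisfies $\max_{u\in U}|u\cdot g|\ge G\|g\|/\sqrt d$. If this maximum is at most $b$, then $\|g\|^2\le(1-\eta)d$. Lemma 2.4 now gives
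$$(1-2Q(b))^N\le e^{-\eta^2d/4}.$$
The quantity $2Q(b)\le e^{-b^2/2}$ is bounded away from 1. So $-\ln(1-2Q(b))=O(e^{-b^2/2})=O(1/R)$, and $N=\Omega(\eta^2dR)$. $\square$

### 4.2. Upper bounds

Given $P$, choose two distinct optimal centers. This is possible, since if the centers coincide, moving one of them cannot increase the cost. Translate and scale so that they are $\pm v$ with $\|v\|=1$. This does not change which directions are good.

For $u\cdot v\ne0$, define
$$z(u)=\frac{u}{u\cdot v}-v\in v^\perp.$$
Note that $z(-u)=z(u)$, and that $\|z(u)\|$ is the slope of $u$. The next lemma bounds the cost of a random direction in terms of the tails of $z$.

**Lemma 4.4.** *Let $u$ be a random direction with $u\cdot v\neq0$. Suppose that*
$$\psi(t)\Pr[z(u)\cdot w\ge t]\le\beta\tag{3}$$
*for all $t>0$ and all unit vectors $w\perp v$. Then $\mathbb E\,\Delta_u(P)\le(1+\beta)\Delta_O(P)$.*

**Proof.** Orient $u$ so that $u\cdot v>0$. Charge the points with $u\cdot x>0$ to $v$ and the others to $-v$. The total charge is at least $\Delta_u(P)$. Points in $v^\perp$ or on the line of $v$ pay their optimal cost.

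Any other point has the form $x=\pm\ell(v\sin\varphi-w\cos\varphi)$, with $\ell>0$, $0<\varphi<\pi/2$ and a unit vector $w\perp v$. It is charged to the farther center only if $z(u)\cdot w\ge\tan\varphi$. Its optimal cost is
$$\ell^2+1-2\ell\sin\varphi\ge2\ell(1-\sin\varphi).$$
The extra charge is $4\ell\sin\varphi$, which is at most $\psi(\tan\varphi)$ times the optimal cost. Apply (3) and sum over the points. $\square$

In particular,
$$\text{every direction of slope at most }\varepsilon/3\text{ is }\varepsilon\text{-good},\tag{4}$$
because $\psi(\varepsilon/3)\le\varepsilon$ for $\varepsilon\le1$. This is a form of Matoušek's estimate [11]. For $d\le3$ we have $R=\Theta(\varepsilon^{-(d-1)})$. So in these dimensions (4) gives a universal set of size $O(R)$, and shows that a uniform direction is good with probability $\Omega(1/R)$. In the next two proofs we may therefore assume $d\ge4$, so that $D=d-1$.

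Put
$$\lambda=1-\frac1{4L},\qquad q_1=\lambda q,\qquad K_v=\{u:\|u\|=1,\ u\cdot v\ge(1+q_1^2)^{-1/2}\}.$$
By Bernoulli's inequality, $\ln r(q_1)\le\lambda^{-2}\ln R\le(1+1/L)\ln R\le\ln R+1$. By Lemma 2.2, the measure $\sigma=\mu(q_1)/2$ of the cap $K_v$ satisfies
$$\sigma\ge\frac1{14R\sqrt L}.\tag{5}$$
For $u$ uniform in $K_v$, the vector $z(u)$ is rotationally symmetric in $v^\perp$ and has length at most $q_1$. Thus, for $t>0$ and unit $w\perp v$,
$$\Pr[z(u)\cdot w\ge t]\le F(t/q_1),\qquad \psi(t)F(t/q_1)\le\Lambda(q_1)\le\lambda\varepsilon.\tag{6}$$

These facts suffice to analyze RandomLines.

**Lemma 4.5.** *For every $P$ and $0<\varepsilon\le1$, a uniform direction is $\varepsilon$-good with probability $\Omega(1/(RL^{3/2}))$.*

**Proof.** Condition on $u\in K_v$. By (6) and Lemma 4.4, the non-negative variable $\Delta_u(P)-\Delta_O(P)$ has mean at most $\lambda\varepsilon\Delta_O(P)$. If $\Delta_O(P)=0$, it vanishes almost surely. Otherwise, by Markov's inequality, it is at most $\varepsilon\Delta_O(P)$ with probability at least $1-\lambda=1/(4L)$. Multiply by (5). $\square$

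A universal set must satisfy (3) for all $v,w,t$ at once. Uniform sampling estimates handle bounded $t$. Since $\psi$ is unbounded, large $t$ needs a separate argument.

**Lemma 4.6.** *For $0<\varepsilon\le1$, we have $N(d,\varepsilon)=O(dRL^{9/2})$.*

**Proof.** It is enough to treat $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. For larger $\varepsilon$ we then have $N(d,\varepsilon)\le N(d,\varepsilon_0)=O(d)$, by Lemma 2.1.

Let $\eta=c_1L^{-3/2}\le1/2$, with a small absolute constant $c_1$. Draw independent uniform directions $u_1,\dots,u_N$, where
$$N=\lceil C_1dL/(\eta^2\sigma)\rceil$$
and $C_1$ is a large absolute constant. By (5), $N=O(dRL^{9/2})$ and $\ln(1/\sigma)=O(L)$. Also $N\sigma\ge d$. We claim that with positive probability both of the following hold.

(A) Every intersection of two halfspaces with spherical measure at most $\sigma$ contains a fraction of the $u_i$ within $\eta\sigma$ of its measure.

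(B) For every unit $w$ and $b>0$, at most $e^3Ne^{-db^2/16}+32/b^2$ of the $u_i$ satisfy $u_i\cdot w\ge b$.

Property (A) has probability at least $3/4$ by Lemma 2.3.

For (B) we use the standard union bound over subsets. A uniform direction satisfies $\mathbb E\,e^{s\,u\cdot w}\le e^{s^2/(2d)}$ for unit $w$, and the sphere has a $1/2$-net of size at most $5^d$. So the sum of $j$ given directions $u_i$ has length greater than $jb$ with probability at most $5^de^{-djb^2/8}$. For $1\le j\le N$, define $b_j>0$ by
$$db_j^2/8=\ln(e^3N/j)+2d/j.$$
There are at most $(eN/j)^j$ subsets of size $j$. The probability that one of them has a sum longer than $jb_j$ is at most $5^de^{-2d}e^{-2j}\le e^{-2j}$. These probabilities add up to less than $1/4$.

Suppose none of these events occurs, and that $j\ge1$ directions satisfy $u_i\cdot w\ge b$. Then $b\le b_j$. Hence $\ln(e^3N/j)\ge db^2/16$ or $2d/j\ge db^2/16$, which gives (B).

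Fix directions satisfying (A) and (B). For any $v$, let $u$ be uniform among the $u_i$ in $K_v$. By (A) there are at least $(1-\eta)N\sigma\ge N\sigma/2$ of them. Given a unit $w\perp v$, write $p(t)=\Pr[z(u)\cdot w\ge t]$. By Lemma 4.4, it remains to prove $\psi(t)p(t)\le\varepsilon$. We may assume $t\le q_1$, since otherwise $p(t)=0$.

*Case $t\le8$.* Inside $K_v$, the condition $z(u)\cdot w\ge t$ is the halfspace condition $u\cdot(w-tv)\ge0$. By (A), (6) and $F(t/q_1)\le1/2$,
$$p(t)\le\frac{F(t/q_1)+\eta}{1-\eta}\le F(t/q_1)+3\eta.$$
By (1) and Lemma 2.1, $\psi(t)=O(\min(1,q))=O(\varepsilon\sqrt L)$. For small $c_1$ we therefore obtain
$$\psi(t)p(t)\le\lambda\varepsilon+3\eta\psi(t)\le\lambda\varepsilon+\frac\varepsilon{4L}=\varepsilon.$$

*Case $t>8$.* Now $q_1>8$. Put $G^2=d/(1+q_1^2)$. Then $G^2\ge d/(2q_1^2)$, which gives both $G^2\ge\ln r(q_1)$ and $G^2=\Omega(\varepsilon^{-2})$. By Lemma 2.2, $1/\sigma\le4e^{2G^2}$.

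A direction $u\in K_v$ with $z(u)\cdot w\ge t$ has $u\cdot w\ge tG/\sqrt d$. So (B) gives
$$p(t)\le\frac2{N\sigma}\Big(e^3Ne^{-t^2G^2/16}+\frac{32d}{t^2G^2}\Big)\le8e^3e^{-t^2G^2/32}+\frac{64}{t^2G^2}=O\Big(\frac1{t^2G^2}\Big).$$
Since $\psi(t)\le5t^2$, we have $\psi(t)p(t)=O(\varepsilon^2)$. This is at most $\varepsilon$ when $\varepsilon_0$ is small. $\square$

### 4.3. Arbitrary sets of directions

For a nonempty set $U$ of directions, finite or not, let $\rho(U)\in[1,\infty]$ be the infimum of the numbers $1+\varepsilon$ for which $U$ is $\varepsilon$-universal. Here $\varepsilon$ may exceed 1. Define $\gamma(U)\ge0$ by
$$\gamma(U)^2=\sup_{\|v\|=1}\ \sup_\Sigma\ \inf_{u\in U,\ u\cdot v\ne0}\frac{u^{\mathsf T}\Sigma u}{(u\cdot v)^2},$$
where $\Sigma$ ranges over positive semidefinite matrices of trace 1 with $\Sigma v=0$. An empty infimum is $\infty$, and $\psi(\infty)=\infty$.

Taking a Gaussian cloud in HardSet shows that this parameter governs the error.

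**Theorem 4.7.** *For every such $U$,*
$$\tfrac17\,\psi(\gamma(U))\le\rho(U)-1\le\psi(\gamma(U)).$$

**Proof.** Write $\gamma=\gamma(U)$. The lower bound is trivial if $\gamma=0$. For $0<t<\gamma$, choose $v,\Sigma$ with $u^{\mathsf T}\Sigma u\ge t^2(u\cdot v)^2$ for all $u\in U$. Let $W$ be a centered Gaussian with covariance $\Sigma$. Every $u\in U$ is blind with $p=Q(1)>1/7$. Lemma 4.1 gives $\rho(U)-1\ge\psi(t)/7$. Let $t$ increase to $\gamma$.

For the upper bound, let $\gamma<\gamma'<\infty$ and fix $v$. We have $z(u)^{\mathsf T}\Sigma z(u)=u^{\mathsf T}\Sigma u/(u\cdot v)^2$. Consider the bilinear function $\operatorname{tr}(\Sigma Z)$, with $Z$ in the convex hull of the matrices $z(u)z(u)^{\mathsf T}$. Both domains are convex and that of $\Sigma$ is compact, so the minimax theorem [15] gives
$$\inf_Z\max_\Sigma\operatorname{tr}(\Sigma Z)=\max_\Sigma\inf_Z\operatorname{tr}(\Sigma Z)\le\gamma^2.$$
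Hence some finitely supported random $u\in U$ has $\mathbb E(z(u)\cdot w)^2\le\gamma'^2$ for all unit $w\perp v$. As $\psi(t)$ increases and $\psi(t)/t^2$ decreases,
$$\psi(t)\Pr[z(u)\cdot w\ge t]\le\psi(t)\min(1,\gamma'^2/t^2)\le\psi(\gamma').$$
Apply Lemma 4.4 and let $\gamma'$ decrease to $\gamma$. $\square$

**Corollary 4.8.** *Let $U_s$ consist of all directions with at most $s$ nonzero coordinates, where $s$ is an integer and $1\le s\le d/2$. Then $\rho(U_s)=1+\Theta(1/\sqrt s)$.*

**Proof.** Take $v=(1,\dots,1)/\sqrt d$ and $\Sigma=(I-vv^{\mathsf T})/(d-1)$. Every $u\in U_s$ has $(u\cdot v)^2\le s/d$, so
$$\gamma(U_s)^2\ge\frac{d/s-1}{d-1}\ge\frac1{2s}.$$

For the converse we use Maurey's empirical method [12]. Given any $v$ and $\Sigma$, let $y$ be the average of $s$ independent vectors, each equal to $e_i/v_i$ with probability $v_i^2$. Here $e_i$ is the $i$th coordinate vector. Then $y\cdot v=1$ and $y/\|y\|\in U_s$. Each of the $s$ vectors has mean $v$, and $\Sigma v=0$. Hence $\mathbb E\,y^{\mathsf T}\Sigma y\le\operatorname{tr}\Sigma/s$, and $\gamma(U_s)^2\le1/s$. Now use Theorem 4.7 and (1). $\square$

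### 4.4. The number of lines

The bounds of Sections 4.1 and 4.2 give our main theorem.

**Theorem 4.9.** *Let $d\ge2$ and $0<\varepsilon\le1$, and let $R,L$ be as in Definition 2.1.*

(i) *With absolute implied constants,*
$$R/2\le N_s(d,\varepsilon)\le O(RL^{3/2}),\qquad \Omega(dR/L^2)\le N(d,\varepsilon)\le O(dRL^{9/2}).$$
*The upper bound on $N_s$ is achieved by independent uniform directions.*

(ii) *For fixed $d$, both $N_s(d,\varepsilon)$ and $N(d,\varepsilon)$ are $\Theta(\varepsilon^{-(d-1)})$.*

(iii) *As $d\to\infty$ and $\varepsilon\to0$, at any relative rate,*
$$\ln N_s(d,\varepsilon)\ \sim\ \ln\frac{N(d,\varepsilon)}d\ \sim\ \frac d2\ln\Big(1+\frac{4\kappa^2}{\varepsilon^2d}\Big).$$
*If also $\varepsilon^2d\to\infty$, all three quantities are asymptotic to $2\kappa^2/\varepsilon^2$.*

**Proof.** The bounds on $N_s$ in (i) follow from Lemma 4.2(b) and independent repetition of Lemma 4.5. The bounds on $N$ are Lemmas 4.3 and 4.6.

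For (ii), Lemma 2.1 gives $R\ge q^{-(d-1)}=\Omega(\varepsilon^{-(d-1)})$, and we have $R/2\le N_s\le N$. Conversely, a net on the sphere with $O(\varepsilon^{-(d-1)})$ points contains a direction of slope at most $\varepsilon/3$ relative to every $v$. It is $\varepsilon$-universal by (4).

For (iii), Lemma 2.1 gives $q^{-2}\sim4\kappa^2/(\varepsilon^2d)$. For $c,x>0$, the ratio $\ln(1+cx)/\ln(1+x)$ lies between $1$ and $c$. Therefore
$$\ln R\sim\frac d2\ln\Big(1+\frac{4\kappa^2}{\varepsilon^2d}\Big).$$
This quantity is $\Omega(\min(d,\varepsilon^{-2}))$ and tends to infinity. So $\ln L=o(\ln R)$, and the claim follows from (i). $\square$
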